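# Kalman Filtering over Gilbert-Elliott Channels: Which Curves Are Critical Curves?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which sets of Gilbert-Elliott channels, with failure rate $p$ and recovery rate $q$, can be the mean-square stability region of the Kalman filter of an observable and controllable linear plant. For $p+q\le1$, we prove that the region is always convex and upward closed in the coordinates $-\log(1-q)$ and $-\log\frac{p}{p+q}$. Conversely, every set with these two properties is approximated by stability regions of single-output plants. On the whole square, and allowing several outputs, we determine exactly when a plant can be stable on one prescribed compact set of channels and unstable on another. We also find the sharp limits of monotonicity. Lowering $p$ preserves stability for all plants within $p+q\le3/2$, raising $q$ does so within $p+2q\le2$, and both statements fail beyond these lines. For every $q>1/2$, a multi-output plant can lose and regain stability any finite number of times as $p$ grows. Hence the monotone critical curve proposed in the literature does not exist in general, although a continuous critical curve always exists as a graph over $p+q$.

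## 1 Introduction

### 1.1 Background and Related Works

A Kalman filter that tracks an unstable plant through a lossy link has a bounded expected error covariance for some channels and not for others. For independent losses, Sinopoli et al. [1] showed that a single critical probability separates the two cases. The Gilbert-Elliott model [2, 3], brought to this problem by Huang and Dey [4], has a failure rate $p$ and a recovery rate $q$. Each plant then determines a stability region in the $p$–$q$ square, whose boundary is called the critical curve.

Most of the literature computes this region for a given plant. You, Fu and Xie [5] treated second-order systems and some of higher order, and Mo and Sinopoli [6] treated non-degenerate systems. For independent losses, Park and Sahai [7] found the critical probability of a general plant. They showed that it is governed by eigenvalues whose ratios are roots of unity, and by the periodic sets of measurements whose loss hides the corresponding modes. For Markovian losses, criteria that are exact except in a case of equality were given by Rohr, Marelli and Fu [8] for diagonalizable plants, and by Marelli et al. [9] in general.

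Wu, Shi, Anderson and Johansson [10] studied what the critical curves of all plants have in common. Their Proposition 2 and Theorem 4 state that there is a critical failure rate $p_c(q)$ and that it is non-decreasing in $q$. (Our numbering and comments refer to the arXiv version.) Their coupling proof is valid for $p+q\le1$. For $p+q>1$ it uses a transition kernel with negative entries, and integration against such a kernel does not preserve inequalities.

This leads to an inverse problem that, to our knowledge, has not been posed: *which curves are critical curves?* In practical terms, suppose that a filter is known to be stable over certain channels and nothing else is known about the plant. Over which other channels must it be stable?

### 1.2 Contributions and Paper Organization

Our results are the following.

- For $p+q\le1$, every stability region is logarithmically convex and monotone in two parameters: the probability $1-q$ that a burst of losses continues, and the loss rate $p/(p+q)$ (Theorem 1). The monotonicity is stronger than that in [10], and the convexity appears to have no counterpart in earlier work.

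- For $p+q\le1$, these are the only constraints up to approximation, even for plants with one output and simple eigenvalues (Theorem 2). The plants are built from products of Reed-Solomon codes.

- On the whole square, with any number of outputs, we characterize the pairs of compact sets that a stability region can separate (Theorem 3).

- Monotonicity in $p$ holds up to the line $p+q=3/2$, and monotonicity in $q$ up to the line $p+2q=2$. Both lines are sharp (Theorem 4). Beyond the first line, any finite pattern of stable and unstable failure rates occurs for some multi-output plant (Theorem 5). Thus Proposition 2 and Theorem 4 of [10] do not hold on the whole square. Proposition 2 below gives a replacement that does.

Section 2 describes the model and puts the criterion of [9] in the form we need. Section 3 treats $p+q\le1$, and Section 4 treats general channels. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

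*Notations*: $X'$ and $X^*$ are the transpose and the conjugate transpose of $X$, and $\|X\|$ is its spectral norm. We write $\mathbb Z_d=\mathbb Z/d\mathbb Z$, $\mathbb R_+=[0,\infty)$ and $\mathbf i=\sqrt{-1}$. The convex hull is denoted by $\operatorname{conv}$.

## 2 Kalman Filtering with Markovian Packet Losses

A *plant* is a real system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+e_k,$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. It is *single-output* if $m=1$. As in [10], stable modes are discarded, and we assume throughout:

**(A1)** *The eigenvalues of $A$ have modulus at least one, $(C,A)$ is observable, and $(A,Q^{1/2})$ is controllable.*

The estimator receives $y_k$ when $\gamma_k=1$ and nothing when $\gamma_k=0$. Here $\{\gamma_k\}$ is a Markov chain, independent of the plant, with $\gamma_1=1$ and
$$p=\mathbb P(\gamma_{k+1}=0\mid\gamma_k=1),\qquad q=\mathbb P(\gamma_{k+1}=1\mid\gamma_k=0).$$

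**(A2)** *The channel $c=(p,q)$ lies in $(0,1)^2$.*

The prediction error covariance starts at some $P_1\ge0$ and obeys $P_{k+1}=\psi_{\gamma_k}(P_k)$, where [1]
$$\psi_\gamma(X)=AXA'+Q-\gamma AXC'(CXC'+R)^{-1}CXA'.$$

**Definition 1.** A plant is *stable at* $c$ if $\sup_k\mathbb E\|P_k\|<\infty$. The set $\mathcal M$ of such channels is its *stability region*.

We use the persistence, the loss rate and the correlation of the channel,
$$b=1-q,\qquad \rho=\frac p{p+q},\qquad r=1-p-q .$$
For $j\ge1$, put $\Sigma_j(r)=1+r+\dots+r^{j-1}$ and
$$u_j=\mathbb P(\gamma_{k+j}=0\mid\gamma_k=0)=\rho+(1-\rho)r^j=1-q\,\Sigma_j(r),\qquad \phi_j=-\log u_j>0. \tag{1}$$

A *pattern* is a nonempty set $S\subset\mathbb Z_d$, which we also regard as a $d$-periodic set of times. The *gap* at $s\in S$ is $g(s)=\min\{j\ge1:s-j\in S\}$. The *cost* of $S$ is
$$\Phi_S(c)=\sum_{s\in S}\phi_{g(s)}(c),$$
where the sum runs over one period. It is the exponent, per period, of the probability that all packets sent at times in $S$ are lost.

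Call $d\ge1$ *admissible* for $A$ if every root of unity that is a ratio of two eigenvalues of $A$ is a $d$-th root of unity. Such a $d$ always exists. For an eigenvector $v\in\mathbb C^n$ of $A^d$, let
$$S(v)=\{k:CA^kv\ne0\}.$$
This set is $d$-periodic, and it is nonempty by observability.

**Proposition 1.** *Let $d$ be admissible. The plant is stable at $c$ if and only if*
$$\Phi_{S(v)}(c)>2\log|\mu|\quad\text{whenever } A^dv=\mu v,\ v\neq0. \tag{2}$$

Apart from its form and the case of equality, this is the criterion of [8, 9], and the role of the patterns goes back to [7]. We use it as a tool and derive it in Appendix B.

Condition (2) consists of finitely many inequalities, and they do not involve $Q$, $R$ or $P_1$. We therefore specify plants by $(A,C)$ and take identity noise covariances. The next lemma, also proved in Appendix B, supplies our basic plants.

**Lemma 1.**

*(i) Let $a_1,\dots,a_J$ be nonnegative integers, not all zero, and let $\tau>0$. Then $\{c:\sum_ja_j\phi_j(c)>\tau\}$ is the stability region of a plant of order $d=\sum_jja_j$ with $\sum_ja_j$ outputs, all of whose eigenvalues have modulus $e^{\tau/(2d)}$.*

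*(ii) A finite intersection of stability regions is a stability region. If the plants $(A_i,C_i)$ are single-output and no two share an eigenvalue modulus, the intersection is the region of the single-output plant $(\operatorname{diag}(A_1,A_2,\dots),[C_1,C_2,\dots])$.*

## 3 Channels with Nonnegative Correlation

Let $\mathcal B=\{c:p+q\le1\}$. This triangle contains the channels with independent losses and those with bursty losses. It is described by $0<\rho\le b<1$, so the coordinates
$$\xi=-\log b,\qquad\eta=-\log\rho$$
identify it with the convex wedge $\{0<\xi\le\eta\}$.

**Definition 2.** A set $D\subset\mathcal B$ is *logarithmically convex* if it is convex in the coordinates $(\xi,\eta)$. It is *complete* if, together with any channel, it contains all channels of $\mathcal B$ whose $b$ and $\rho$ are no larger.

The terms are borrowed from power series in several variables, whose domains of convergence are characterized by the analogous two properties [11, §2.4].

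### 3.1 Logarithmic Convexity

**Theorem 1.** *For every plant, $\mathcal M\cap\mathcal B$ is complete and logarithmically convex. In particular, if the plant is stable at $c_0,c_1\in\mathcal B$ and $\theta\in[0,1]$, then it is stable at every $c\in\mathcal B$ with*
$$b\le b_0^{1-\theta}b_1^{\theta},\qquad\rho\le\rho_0^{1-\theta}\rho_1^{\theta}. \tag{3}$$

The proof is in Appendix C. Its main point is that every $\phi_j$ is concave along lines of negative slope in the $(\xi,\eta)$-plane.

**Remark 1.** The coupling of [10] allows one to lower $p$ and raise $q$. Completeness also allows one to *raise* $p$ within $\mathcal B$, provided $q$ grows at least in proportion. Completeness fails immediately outside $\mathcal B$. Indeed, for $r<0$, lowering $b$ at fixed $\rho$ increases $u_2=\rho+(1-\rho)r^2$, and Lemma 1(i) turns this into a second-order counterexample.

### 3.2 Realization by Single-Output Plants

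**Theorem 2.** *Let $D\subset\mathcal B$ be complete and logarithmically convex. For any nonempty compact sets $K\subset D$ and $U\subset\mathcal B\setminus D$, there is a single-output plant with simple eigenvalues that is stable at every channel of $K$ and at no channel of $U$.*

Theorems 1 and 2 solve the inverse problem on $\mathcal B$. In the coordinates $(\xi,\eta)$, every critical curve is convex and non-increasing, with vertical pieces allowed. Every curve of this kind can be approximated, on any compact part of the wedge, by critical curves of single-output plants.

The restriction to one output is the difficult part. With many outputs a pattern can be imposed directly, as in Lemma 1. With one output, the sequences $CA^kv$ form a shift-invariant space of scalar sequences, and cancellation between them produces further patterns, which may be cheaper than the intended one. In Appendix D we use a product of Reed-Solomon codes to control both the size of every pattern and its number of long gaps.

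## 4 General Channels

### 4.1 The Stability Hull

On $\mathcal B$, everything was decided by $\phi_1=\xi$ and $\lim_j\phi_j=\eta$. On the whole square we use all the $\phi_j$.

**Definition 3.** The *stability hull* $\widehat K$ of a nonempty compact set $K\subset(0,1)^2$ consists of the channels $c$ for which some probability measure $\nu$ on $K$ satisfies
$$\phi_j(c)\ge\int\phi_j\,d\nu\qquad\text{for all }j\ge1. \tag{4}$$

**Theorem 3.** *Let $K,U\subset(0,1)^2$ be nonempty and compact. There is a plant, possibly with several outputs, that is stable at every channel of $K$ and at no channel of $U$ if and only if $U\cap\widehat K=\emptyset$.*

In particular, $\widehat K$ is exactly the set of channels at which stability follows from stability on $K$. The proof is in Appendix E.

### 4.2 The Critical $p$–$q$ Curve

A critical curve always exists if it is parametrized by $p+q$.

**Proposition 2.** *For every plant there is a continuous function $p^\star:(0,2)\to[0,1]$ such that the plant is stable at $(p,q)$ if and only if $p<p^\star(p+q)$.*

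The next theorem shows how far this curve must be monotone in the original parameters.

**Theorem 4.**

*(i) Let $\tilde p<p$. If $p+q\le3/2$, then every plant that is stable at $(p,q)$ is stable at $(\tilde p,q)$. If $\tilde p+q\ge3/2$, this fails for some single-output plant of order three.*

*(ii) Let $\tilde q>q$. If $p+2\tilde q\le2$, then every plant that is stable at $(p,q)$ is stable at $(p,\tilde q)$. If $p+2q\ge2$, this fails for some single-output plant of order two.*

Both results are proved in Appendix F. By (i), all plants have a critical failure rate at recovery rate $q$ if and only if $q\le1/2$. By (ii), there is no failure rate at which all plants have a critical recovery rate.

**Remark 2.** When $p$ and $q$ are near one, the channel almost alternates between loss and arrival. Alternation helps a plant whose modes are visible at every third step, and harms one whose modes are visible at every second step. The stability condition of the latter plant is a case of the second-order criterion in [5].

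### 4.3 Repeated Phase Transitions

Beyond the line $p+q=3/2$, the dependence on the failure rate is essentially arbitrary.

**Theorem 5.**

*(i) Fix $q>1/2$, and let $K,U$ be disjoint nonempty compact subsets of the segment $\{(p,q):3/2-q\le p<1\}$. Some plant, possibly with several outputs, is stable at every channel of $K$ and at no channel of $U$.*

*(ii) For every $N$ there are a recovery rate $q$ and a single-output plant whose stability changes at least $N$ times as $p$ runs through $(0,1)$.*

The proof is in Appendix G.

## 5 Numerical Examples

### 5.1 Example I: An Unknown Plant

Suppose that a plant is stable at $(p,q)=(1/95,1/5)$ and at $(1/5,4/5)$. These channels have $(b,\rho)=(0.8,0.05)$ and $(0.2,0.2)$. By (3) with $\theta=1/2$, the plant is stable at $(b,\rho)=(0.4,0.1)$, that is, at $(p,q)=(1/15,3/5)$. By Theorem 2, neither hypothesis alone implies this.

### 5.2 Example II: Faster Recovery Can Destabilize

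The second example of [10] has
$$A=\operatorname{diag}(1.2,\,1.2,\,-1.2),\qquad C=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.$$
Here $A^2=1.44I$, and $v=(1,1,1)'$ has $S(v)=\{0\}\subset\mathbb Z_2$. Since $\phi_2\le2\phi_1$, condition (2) becomes
$$1.2^4\big((1-q)^2+pq\big)<1.$$
At $q=0.5$ this gives $p<0.4645\ldots$, which agrees after rounding with the bound $0.465$ computed in [10]. At $p=0.5$ it gives $|q-0.75|<0.2115\ldots$. The filter is therefore stable at $(0.5,0.75)$ and unstable at $(0.5,0.99)$.

### 5.3 Example III: More Failures Can Stabilize

Let $A$ be $1.23$ times the $3\times3$ cyclic permutation matrix, let $C=[1,0,0]$, and let $q=0.9$. Condition (2) becomes $1.23^6u_3<1$, where $u_3=0.325-0.9(p-0.6)^2$. The filter is unstable exactly when $|p-0.6|\le0.2006\ldots$. It is stable at $p=0.3$, unstable at $p=0.6$, and stable again at $p=0.9$.

## 6 Conclusions

For Gilbert-Elliott channels with $p+q\le1$, the stability regions of the Kalman filter are, up to approximation, exactly the complete logarithmically convex sets, and one output suffices to realize them. On the whole square, the stability hull describes what multi-output plants can do. Monotonicity in the failure and recovery rates ends at the lines $p+q=3/2$ and $p+2q=2$, respectively. We have not determined whether Theorem 3 remains true for single-output plants, and we have not tried to minimize the order of the plants in Theorem 2.

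# Appendices. Proofs of Statements

## Appendix A. Auxiliary Lemmas

Let $d$ be admissible. For an eigenvalue $\mu$ of $A^d$, let $V_\mu\subset\mathbb C^n$ be its generalized eigenspace. These spaces group the eigenvalues of $A$ whose ratios are roots of unity, so they are the "finite multiplicative order blocks" of [9]. Let $\mathcal N_\mu(T)$ be the event that some nonzero $x\in V_\mu$ satisfies $\gamma_kCA^kx=0$ for $1\le k\le T$.

**Lemma 2** (Theorem 14 and Proposition 18 in [9], with measurement matrices $\gamma_kC$). *Let $\{\gamma_k\}$ start from its stationary law. If*
$$|\mu|^{2/d}\limsup_{T\to\infty}\mathbb P(\mathcal N_\mu(T))^{1/T}<1$$
*for every eigenvalue $\mu$ of $A^d$, then $\limsup_k\|\mathbb EP_k\|<\infty$ for every initial covariance.*

We have $\mathbb E\|P_k\|\le n\|\mathbb EP_k\|$, and $\gamma_1=1$ has positive stationary probability. The conclusion therefore implies stability in the sense of Definition 1.

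Put $\delta=\min\{p,q,1-p,1-q\}$.

**Lemma 3.** *Let $S\subset\mathbb Z_d$ be a pattern and let $I$ consist of $td$ consecutive times, $t\ge1$. If the chain is stationary, or if $1\notin I$, then*
$$\delta e^{-t\Phi_S}\le\mathbb P(\gamma_k=0\text{ for all }k\in S\cap I)\le\delta^{-1}e^{-t\Phi_S}.$$

*Proof.* Let $s$ be the first time in $S\cap I$. By the Markov property, the probability equals $e^{-t\Phi_S}\,\mathbb P(\gamma_s=0)/u_{g(s)}$. Both $\mathbb P(\gamma_s=0)$ and $u_{g(s)}$ lie in $[\delta,1]$. $\square$

In a product of $h$ finite sets, an *$i$-line* is a set obtained by fixing all coordinates except the $i$-th. Part (i) of the next lemma is the usual distance bound for product codes [12].

**Lemma 4.** *Let $S$ be a nonempty subset of such a product. Suppose that, for each $i$, every $i$-line that meets $S$ contains at least $t_i\ge1$ points of $S$.*

*(i) Then $|S|\ge\prod_it_i$.*

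*(ii) Suppose that all $t_i\ge2$. For each $i$, let $m_i$ be the $i$-th coordinate of some point of $S$. Then at least $\prod_it_i-\prod_i(t_i-1)$ points $s\in S$ have $s_i=m_i$ for some $i$.*

*Proof.* (i) The last coordinate takes at least $t_h$ values on $S$, and each nonempty slice satisfies the hypothesis in the other coordinates. Induct on $h$.

(ii) Consider the disjoint sets
$$S_l=\{s\in S:\ s_l=m_l,\ s_i\ne m_i\text{ for all }i<l\},\qquad1\le l\le h.$$
Each is nonempty: start from a point of $S$ with $s_l=m_l$, and for $i=1,\dots,l-1$ move within $S$ along an $i$-line until $s_i\ne m_i$. An $i$-line that meets $S_l$ contains at least $t_i-1$ of its points if $i<l$, and at least $t_i$ if $i>l$. By (i),
$$|S_l|\ge\prod_{i<l}(t_i-1)\prod_{i>l}t_i .$$
The sum of these bounds telescopes to $\prod_it_i-\prod_i(t_i-1)$. $\square$

## Appendix B. Proofs of Proposition 1 and Lemma 1

*Sufficiency of (2).* Let the chain be stationary. Suppose that $\mathcal N_\mu(td)$ occurs, with witness $x$. Put $Z=A^d-\mu I$, and let $l\le n-1$ be the largest integer such that $v=Z^lx\ne0$. Then $A^dv=\mu v$. For $i\in S(v)\cap[1,d]$ and integers $a\ge0$,
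$$\mu^{-a}CA^{i+ad}x=\sum_{j=0}^l\binom aj\mu^{-j}CA^iZ^jx .$$
This is a polynomial in $a$ of degree exactly $l$, because $CA^iv\neq0$. It has at most $n-1$ zeros. Hence at most $nd$ packets arrive at times in $S(v)\cap[1,td]$.

Turn these arrivals into losses. Changing one symbol of the path $(\gamma_1,\dots,\gamma_{td})$ changes its probability by a factor of at most $\delta^{-2}$. There are at most $(td+1)^{nd}$ choices of the changed positions and at most $2^d$ patterns. By Lemma 3,
$$\mathbb P(\mathcal N_\mu(td))\le2^d(td+1)^{nd}\delta^{-2nd-1}\exp\Big(-t\min_v\Phi_{S(v)}\Big),$$
where $v$ runs over the eigenvectors for $\mu$. The events $\mathcal N_\mu(T)$ decrease in $T$, so (2) implies the hypothesis of Lemma 2.

*Necessity of (2).* For Hermitian $X\ge0$,
$$\psi_0(X)\ge\psi_1(X)=AX^{1/2}\big(I+X^{1/2}C'R^{-1}CX^{1/2}\big)^{-1}X^{1/2}A'+Q\ge0 .$$
Thus the range of $\psi_1(X)$ is $A\operatorname{ran}X+\operatorname{ran}Q$. By controllability, the $n$-fold iterate satisfies $\psi_1^n(0)\ge\epsilon I$ for some $\epsilon>0$. Both maps are order preserving [1], so $P_k\ge\epsilon I$ for all $k>n$. Directly from the definition of $\psi_\gamma$, we also have
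$$\psi_\gamma(X+zz^*)=\psi_\gamma(X)+(Az)(Az)^*\qquad\text{if }\gamma Cz=0. \tag{5}$$

Suppose that (2) fails for a unit eigenvector $v$, and write $S=S(v)$. Then $|\mu|>1$, since $\Phi_S>0$. Fix $T\ge1$ and let $k=(n+1+T)d$. For $1\le t\le T$, let $E_t$ be the event that all packets at times in $S\cap[k-td,k)$ are lost.

We have $P_{k-td}\ge\epsilon vv^*$. On $E_t$, applying (5) at each of the next $td$ steps gives $P_k\ge\epsilon|\mu|^{2t}vv^*$. Taking the largest $t$ for which $E_t$ occurs and summing a geometric series, we obtain
$$\|P_k\|\ge\epsilon(1-|\mu|^{-2})\sum_{t=1}^T|\mu|^{2t}1_{E_t}.$$
Lemma 3 and $|\mu|^2e^{-\Phi_S}\ge1$ now give $\mathbb E\|P_k\|\ge\epsilon\delta(1-|\mu|^{-2})T$, which is unbounded. $\square$

*Proof of Lemma 1.* (i) Choose $S\subset\mathbb Z_d$ with exactly $a_j$ gaps of length $j$ for each $j$. Index the coordinates of $\mathbb R^d$ by $\mathbb Z_d$. Let $A$ be $e^{\tau/(2d)}$ times the matrix that sends the $i$-th basis vector to the $(i+1)$-th, and let $C$ select the coordinates in $S$. The pair is observable, $d$ is admissible, and $A^d=e^{\tau/2}I$.

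The pattern $S(v)$ is the union of the translates $S-i$ over the $i$ with $v_i\ne0$. The Markov property gives $u_{i+j}\ge u_iu_j$, that is, $\phi_{i+j}\le\phi_i+\phi_j$. So adding a point to a pattern does not lower its cost. The least cost is therefore $\Phi_S=\sum_ja_j\phi_j$, and Proposition 1 applies.

(ii) For the first claim, take $A$, $C$, $Q$, $R$ and $P_1$ block diagonal, so that the filters decouple. For the second, let $d$ be admissible for $A=\operatorname{diag}(A_1,A_2,\dots)$. It is then admissible for each block. Every eigenvector of $A$ or of $A^d$ lies in a single block. Hence the combined plant is observable, and its condition (2) is the conjunction of the conditions of the blocks. $\square$

## Appendix C. Proof of Theorem 1

**Lemma 5.** *On the wedge $0<\xi\le\eta$, each $\phi_j$ has nonnegative partial derivatives in $\xi$ and $\eta$. It is concave on every segment along which $\xi$ is non-decreasing and $\eta$ is non-increasing.*

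*Proof.* Since $\phi_1=\xi$, we may assume $j\ge2$. On the wedge,
$$r=1-\frac{1-b}{1-\rho}\in[0,1).$$
Differentiating $u_j=\rho+(1-\rho)r^j$ in the variables $(b,\rho)$ gives
$$\frac{\partial u_j}{\partial b}=jr^{j-1},\qquad\frac{\partial u_j}{\partial\rho}=H_j(r):=1-r^j-jr^{j-1}(1-r).$$
We have $H_j(1)=0$ and $dH_j/dr=-j(j-1)r^{j-2}(1-r)$. So $H_j$ is nonnegative and non-increasing on $[0,1]$. Put
$$\omega=\frac\rho{u_j}=\frac1{1+(\rho^{-1}-1)r^j}\in(0,1].$$
From $b=\rho+(1-\rho)r$ we get $br^{j-1}=u_j-\rho(1-r^{j-1})$. Therefore
$$\frac{\partial\phi_j}{\partial\xi}=j\big[1-\omega(1-r^{j-1})\big]\ge0,\qquad\frac{\partial\phi_j}{\partial\eta}=\omega H_j(r)\ge0. \tag{6}$$

Now move with constant velocity $(\dot\xi,\dot\eta)$, where $\dot\xi\ge0\ge\dot\eta$. Then $b$ is non-increasing and $\rho$ is non-decreasing, so $r$ is non-increasing. Hence the nonnegative quantities $\omega$, $1-r^{j-1}$ and $H_j(r)$ are all non-decreasing. By (6), $\partial_\xi\phi_j$ is non-increasing and $\partial_\eta\phi_j$ is non-decreasing. So the derivative $\dot\xi\,\partial_\xi\phi_j+\dot\eta\,\partial_\eta\phi_j$ along the segment is non-increasing. $\square$

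Each cost $\Phi_S$ is a sum of functions $\phi_j$, so it has both properties in Lemma 5. The first property and Proposition 1 give completeness.

For convexity, take any segment in the wedge. If its endpoints are ordered coordinatewise, $\Phi_S$ is monotone along it. Otherwise $\Phi_S$ is concave along it. In both cases $\Phi_S$ attains its minimum over the segment at an endpoint. So (2) holds on the whole segment whenever it holds at both endpoints. $\square$

## Appendix D. Proof of Theorem 2

We first approximate half-planes.

**Lemma 6.** *Let $\alpha\in(0,1)$ be rational and put $L=\alpha\xi+(1-\alpha)\eta$. Let $K\subset\mathcal B$ be nonempty and compact, and let $\varepsilon>0$. There are a number $\kappa>0$ and a real observable single-output pair $(C,O)$, where $O$ has simple eigenvalues of modulus one, such that for every $\tau>0$ the plant $(e^{\kappa\tau}O,C)$ is*

*(a) unstable at every $c\in\mathcal B$ with $L(c)\le\tau$;*

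*(b) stable at every $c\in K$ with $L(c)>\tau+\varepsilon$.*

*Proof.* **Parameters.** Write $\alpha=l/(l+h)$ with positive integers $l,h$. Put $t_i=l+i$ for $1\le i\le h$, and $N=\prod_it_i$. Then $t_i\ge2$, and by telescoping
$$\prod_i(t_i-1)=\alpha N. \tag{7}$$
On $\mathcal B$, formula (1) shows that $\xi=\phi_1\le\phi_2\le\dots\le\eta$, and that $\phi_j\to\eta$ uniformly on $K$. Choose positive integers $J$ and $M$ such that
$$\phi_J\ge\eta-\varepsilon\quad\text{and}\quad M\xi\ge N\eta\qquad\text{on }K. \tag{8}$$
Then $M\ge N$. Choose distinct primes $G_1,\dots,G_h>MJ$, and put $d=\prod_iG_i$. By the Chinese remainder theorem, identify $\mathbb Z_d$ with $\prod_i\mathbb Z_{G_i}$. One time step then adds $1$ to every coordinate.

**The plant.** Let $\omega_i=e^{2\pi\mathbf i/G_i}$. For integer vectors $f$ with $0\le f_i\le G_i-t_i$, define
$$\zeta_f=\zeta_0\prod_i\omega_i^{f_i},\qquad\zeta_0=\exp\Big(-\pi\mathbf i\sum_i\frac{G_i-t_i}{G_i}\Big).$$
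These numbers are distinct, because the $G_i$ are coprime. The substitution $f_i\mapsto G_i-t_i-f_i$ conjugates them, so the polynomial $\prod_f(z-\zeta_f)$ is real. Let $(C,O)$ be a real observable single-output pair in companion form with this characteristic polynomial.

The matrix $O$ is diagonalizable and $O^d=\zeta_0^dI$. Thus $d$ is admissible, and every nonzero $v$ is an eigenvector of $O^d$. The sequences $CO^kv$ are exactly the linear combinations of the sequences $\zeta_f^k$. That is, they are the sequences
$$\zeta_0^k\,F(\omega_1^k,\dots,\omega_h^k),$$
where $F$ is any complex polynomial of degree at most $G_i-t_i$ in its $i$-th variable. Up to the factor $\zeta_0^k$, this is a product of Reed-Solomon codes [12]. The patterns of the plant are therefore the nonempty sets
$$S=\Big\{s\in\prod_i\mathbb Z_{G_i}:F(\omega_1^{s_1},\dots,\omega_h^{s_h})\ne0\Big\}.$$

**A cheap pattern.** The polynomial $F=\prod_i\prod_{a=t_i}^{G_i-1}(z_i-\omega_i^a)$ gives the box $S_0=\prod_i\{0,\dots,t_i-1\}$, which has $N$ points. By (7), exactly $\alpha N$ of them have no zero coordinate, and these have gap $1$. Each remaining point costs at most $\eta$. Hence
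$$\Phi_{S_0}\le NL\qquad\text{on }\mathcal B. \tag{9}$$

**No pattern is much cheaper.** Let $S$ be any pattern of the plant. We claim that
$$\Phi_S\ge N(L-\varepsilon)\qquad\text{on }K. \tag{10}$$
If $|S|\ge M$, then $\Phi_S\ge M\xi\ge N\eta\ge NL$ by (8). So suppose that $|S|<M$.

On an $i$-line that meets $S$, the polynomial $F$ restricts to a nonzero polynomial in one variable of degree at most $G_i-t_i$. The line therefore contains at least $t_i$ points of $S$. Thus Lemma 4 applies, and $|S|\ge N$.

The projection of $S$ to $\mathbb Z_{G_i}$ has fewer than $M$ points, and $G_i>MJ$. So the projection contains a point $m_i$ whose gap, within the projection, is at least $J$.

Let $s\in S$ have $s_i=m_i$. The point $g(s)$ time steps before $s$ lies in $S$ and has $i$-th coordinate $m_i-g(s)$. It follows that $g(s)\ge J$. By Lemma 4(ii) and (7), at least $(1-\alpha)N$ points of $S$ have gap at least $J$. Every point costs at least $\xi$, so on $K$,
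$$\Phi_S\ge N\xi+(1-\alpha)N(\phi_J-\xi)\ge N(L-\varepsilon).$$
This proves (10).

Finally, let $\kappa=N/(2d)$. For $A=e^{\kappa\tau}O$, condition (2) says that $\Phi_S>N\tau$ for all patterns $S$ of the plant. So (9) gives (a), and (10) gives (b). $\square$

To prove Theorem 2, we work in the coordinates $(\xi,\eta)$. The set $E=\operatorname{conv}K+\mathbb R_+^2$ is closed and convex. Since $D$ is convex and complete, $E\cap\mathcal B\subset D$.

Fix $c\in U$. Then $c\notin E$, so some linear functional $L$ satisfies $L(c)<\inf_EL$. Its coefficients must be nonnegative. After normalizing and perturbing it, we may assume that $L=\alpha\xi+(1-\alpha)\eta$ with rational $\alpha\in(0,1)$, and that
$$\varepsilon:=\tfrac13\big(\min_KL-L(c)\big)>0 .$$
For every $\tau\in(L(c)+\varepsilon,L(c)+2\varepsilon)$, the plant of Lemma 6 is stable on $K$ and unstable on the neighborhood $\{L<L(c)+\varepsilon\}$ of $c$ in $\mathcal B$.

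Finitely many of these neighborhoods cover $U$. Choose the corresponding values of $\tau$ so that the eigenvalue moduli $e^{\kappa\tau}$ are distinct. Lemma 1(ii) then combines the plants into a single-output plant with simple eigenvalues, which is stable on $K$ and unstable on $U$. $\square$

## Appendix E. Proof of Theorem 3

Suppose that a plant is stable on $K$, and let $c\in\widehat K$ with measure $\nu$. For every eigenpair $(\mu,v)$ of $A^d$, (4) and (2) give
$$\Phi_{S(v)}(c)\ge\int\Phi_{S(v)}\,d\nu>2\log|\mu| .$$
So the plant is stable at $c$, which proves necessity.

Conversely, let $c\notin\widehat K$. For each $J$, the probability measures on $K$ that satisfy (4) for $j\le J$ form a weakly compact set. These sets decrease in $J$ and have empty intersection, so one of them is empty. For that $J$, write $\phi=(\phi_1,\dots,\phi_J)$. Then $\phi(c)$ lies outside the closed convex set $\operatorname{conv}\phi(K)+\mathbb R_+^J$.

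Separation gives $a\in\mathbb R_+^J$ with $a\cdot\phi(c)<\min_Ka\cdot\phi$. By approximation and scaling, we may take $a$ to have integer entries. Choose $\tau$ strictly between the two sides, so that $\tau>0$. Lemma 1(i) gives a plant that is stable on $K$ and unstable on a neighborhood of $c$.

If $U\cap\widehat K=\emptyset$, finitely many such neighborhoods cover $U$, and Lemma 1(ii) completes the proof. $\square$

## Appendix F. Proofs of Proposition 2 and Theorem 4

We use that $\Sigma_j(r)=(1-r^j)/(1-r)>0$ for $|r|<1$, and we write $\dot\Sigma_j=d\Sigma_j/dr$.

*Proof of Proposition 2.* Fix $\sigma=p+q$. Then $p$ ranges over $I_\sigma=(\max\{0,\sigma-1\},\min\{1,\sigma\})$, and $u_j=1-(\sigma-p)\Sigma_j(1-\sigma)$ is strictly increasing in $p$. So the margin
$$\Delta(p,\sigma)=\min_{(\mu,v)}\big(\Phi_{S(v)}-2\log|\mu|\big)$$
is strictly decreasing in $p$. It is jointly continuous, being a minimum of finitely many continuous functions.

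Let $p^\star(\sigma)$ be the zero of $\Delta(\cdot,\sigma)$ if there is one. Otherwise, let it be the right endpoint of $I_\sigma$ when $\Delta>0$, and the left endpoint when $\Delta<0$. By Proposition 1, stability is equivalent to $p<p^\star(\sigma)$.

Suppose that $\sigma_k\to\sigma$ and $p^\star(\sigma_k)\to\bar p\ne p^\star(\sigma)$. Choose $p$ strictly between $\bar p$ and $p^\star(\sigma)$. Then $p\in I_\sigma$ and $\Delta(p,\sigma)\ne0$, while $\Delta(p,\sigma_k)$ has the opposite sign for large $k$. This contradicts the continuity of $\Delta$, so $p^\star$ is continuous. $\square$

*Proof of Theorem 4.* By Proposition 1, a change of channel that increases none of the $u_j$ preserves stability. From (1),
$$\frac{\partial u_j}{\partial p}=q\,\dot\Sigma_j(r),\qquad\frac{\partial u_j}{\partial q}=q\,\dot\Sigma_j(r)-\Sigma_j(r).$$

(i) The condition $p+q\le3/2$ means $r\ge-1/2$. Consider $\dot\Sigma_j(r)=\sum_{i=1}^{j-1}ir^{i-1}$. It is nonnegative for $r\ge0$. For $-1/2\le r<0$, its terms alternate in sign, start with $1$, and do not increase in modulus, since $(i+1)|r|\le i$. So it is nonnegative there too, and lowering $p$ increases none of the $u_j$.

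On the other hand,
$$u_3=1-q\Big(\tfrac34+\big(p+q-\tfrac32\big)^2\Big). \tag{11}$$
If $\tilde p+q\ge3/2$, this gives $\phi_3(\tilde p,q)<\phi_3(p,q)$. Apply Lemma 1(i) to the set $\{\phi_3>\tau\}$, with $\tau$ between these two values.

(ii) The condition $p+2q\le2$ means $q\le1+r$, and we always have $q<1-r$. We show that $q\dot\Sigma_j\le\Sigma_j$ under this condition. We may assume $\dot\Sigma_j>0$.

If $r\ge0$ or $j$ is odd, differentiating $(1-r)\Sigma_j=1-r^j$ gives
$$q\dot\Sigma_j\le(1-r)\dot\Sigma_j=\Sigma_j-jr^{j-1}\le\Sigma_j .$$
If $r<0$ and $j=2i$, then $\Sigma_j(r)=(1+r)\Sigma_i(r^2)$, so
$$\dot\Sigma_j(r)=\Sigma_i(r^2)+2r(1+r)\dot\Sigma_i(r^2)\le\Sigma_i(r^2).$$
Hence $q\dot\Sigma_j(r)\le(1+r)\Sigma_i(r^2)=\Sigma_j(r)$. In both cases, raising $q$ within $p+2q\le2$ increases none of the $u_j$.

On the other hand, $u_2=(1-q)^2+pq$ has $\partial u_2/\partial q=p+2q-2$. If $p+2q\ge2$, this gives $\phi_2(p,\tilde q)<\phi_2(p,q)$. Apply Lemma 1(i) to $\{\phi_2>\tau\}$, with $\tau$ between these two values. $\square$

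## Appendix G. Proof of Theorem 5

(i) By Theorem 3, it suffices to show that any channel $c\in\widehat K$ on the segment belongs to $K$. Let $\nu$ satisfy (4). Jensen's inequality gives
$$u_j(c)\le\exp\Big(-\int\phi_j\,d\nu\Big)\le\int u_j\,d\nu .$$
Parametrize the segment by $z=p+q-3/2\ge0$, and let $z_c$ be the value at $c$. By (1) and (11),
$$u_2=1-q\big(\tfrac12-z\big),\qquad u_3=1-q\big(\tfrac34+z^2\big).$$
The cases $j=2$ and $j=3$ therefore give $\int z\,d\nu\ge z_c$ and $\int z^2\,d\nu\le z_c^2$. Since $z_c\ge0$,
$$\int(z-z_c)^2\,d\nu\le z_c^2-2z_c^2+z_c^2=0 .$$
So $\nu$ is the point mass at $c$, and $c\in K$.

(ii) For odd $j\ge3$, setting $q=1$ in (1) gives the polynomial $u_j(p,1)=(p-p^j)/(1+p)$. It vanishes at $p=0$ and $p=1$ and is positive in between. So it has finitely many maximizers in $[0,1]$, all interior. They tend to $1$ as $j\to\infty$, because $u_j(p,1)$ increases on $[0,1)$ to the strictly increasing function $p/(1+p)$.

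We can therefore choose odd integers $j_1,\dots,j_N\ge3$ and numbers
$$0<p_1<\tilde p_1<p_2<\dots<p_N<\tilde p_N<1$$
such that $p_i$ maximizes $u_{j_i}(\cdot,1)$, while no $\tilde p_l$ maximizes any of these $N$ polynomials. By continuity, for some $q<1$ close to $1$,
$$\phi_{j_i}(p_i,q)<\min_l\phi_{j_i}(\tilde p_l,q)\qquad\text{for all }i .$$
Choose $\tau_i$ strictly between the two sides, with the ratios $\tau_i/j_i$ distinct. By Lemma 1, $\bigcap_i\{\phi_{j_i}>\tau_i\}$ is the stability region of a single-output plant. It contains every $(\tilde p_l,q)$ and no $(p_i,q)$. $\square$
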